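# Sharp bit-rate exponents for matching centralized learning with unbiased compression and error feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—For small step-sizes $\mu$, the DEF-ATC strategy attains the steady-state mean-square error of centralized learning with a finite number of bits per iteration. We determine how fast this number can vanish with $\mu$ when compression is unbiased and the iterates are formed from the decoded messages. For every $q\ge2$, DEF-ATC can match the centralized $q$-th error moment if and only if its rate is of larger order than $\mu^{q/(3q-2)}$. This threshold is $\mu^{1/2}$ for the mean-square error and $\mu^{2/5}$ for the fourth moment. We also find the exact exponent when the errors are fed back through a rational filter of any fixed degrees. For $q>2$, every scheme whose average iterate is an unbiased estimate of the centralized one needs a rate of larger order than $\mu^{q/(2q-2)}$, and a fractional-order filter attains this threshold. The lower bounds are proved for quadratic costs with Gaussian noise and cover all lossless codes. The constructions apply to smooth convex costs with a strongly convex sum and Lipschitz gradient noise, on any connected network. They use shared randomness, compressors with memory and, for exponents above $1/2$, a bias correction.**

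***Index Terms*—Error feedback, unbiased compression, noise shaping, decentralized learning, communication lower bounds.**

## I. Introduction

Agents that learn from streaming data over a network must exchange information continually, and compression is the usual way to lower the cost of these exchanges. Many decentralized strategies quantize the differences between successive iterates [3]–[6]. The DEF-ATC strategy of Nassif et al. [1], [2] also feeds each compression error back into the next message. For unbiased compressors obeying second- and fourth-moment conditions, [1] states that DEF-ATC has the centralized steady-state mean-square error to first order in the step-size $\mu$. Its rate can be kept bounded as $\mu\to0$ [2], and the experiment in [1] uses about $4.2$ bits per component and iteration. These results leave open how low the rate can be, and whether feeding back only the last error is the best choice.

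Recent analyses of error feedback [7], [8] measure compression by a contraction parameter and do not give a necessary number of bits. Converses based on mutual information exist for distributed tracking [9] and for bit-constrained stochastic optimization [10]. The closest work to ours is that of Derpich, Østergaard and Quevedo [11]. They show that the Gaussian rate-distortion function with source-uncorrelated error is realized by prefiltering, noise feedback and postfiltering, and we borrow this architecture. Their theory concerns second moments and filters of unrestricted order. Their guarantee for scalar quantizers allows a loss of $0.254$ bit per sample, which is uninformative when the rate tends to zero. Rational noise-shaping filters with few buffers are also used for private counting by Dvijotham et al. [12], whose constructions are analogous to ours at $q=2$.

In this work, we find the rate threshold as a function of the degrees of the feedback filter and of the error moment $q$ to be matched. The case $q=4$ is of particular interest, since it is the order at which [1] imposes its conditions. There, the threshold is $\mu^{2/5}$ for DEF-ATC, $\mu^{4/7}$ for the best filter with one buffer, and $\mu^{2/3}$ for the best unbiased scheme with any amount of memory.

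The dependence on $q$ is not visible in Gaussian test channels, where the variance determines all moments. It arises because a low-rate message almost always takes a predictable value. Unbiasedness must then be restored by rare, large corrections, which higher moments penalize. The lower bounds do not cover biased compression, or strategies such as [4] whose iterates contain unquantized local information.

## II. Problem Setup and Algorithmic Framework

**Decentralized optimization:** A network of $K$ agents seeks the minimizer $w^o\in\mathbb R^M$ of $J=\frac1K\sum_kJ_k$. At iteration $i$, agent $k$ has access to $\widehat{\nabla J}_{k,i}(w)=\nabla J_k(w)-s_{k,i}(w)$, where $s_{k,i}$ is the gradient noise. As in [1], the combination matrix $A=[a_{k\ell}]$ is supported on the links and satisfies
$$A\mathbb 1=\mathbb 1,\qquad \mathbb 1^\top A=\mathbb 1^\top,\qquad \rho\big(A-\tfrac1K\mathbb 1\mathbb 1^\top\big)<1.\tag{1}$$
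The reference is the centralized recursion, run on the same data:
$$w_i^{\rm cent}=w_{i-1}^{\rm cent}-\frac\mu K\sum_k\widehat{\nabla J}_{k,i}(w_{i-1}^{\rm cent}).\tag{2}$$
All sequences are zero for $i\le0$. Fix a real number $q\ge2$, and write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. Define
$$\mathcal E_q=\limsup_{i\to\infty}\frac1K\sum_k\mathbb E\|w_{k,i}-w^o\|^q,$$
and let $\mathcal E_q^{\rm cent}$ be the same quantity for (2). A family of schemes indexed by $\mu$ *matches centralized learning at order $q$* if $\mathcal E_q=\mathcal E_q^{\rm cent}+o(\mu^{q/2})$. The case $q=2$ is the criterion of [1].

**Assumption 1.** *Each $J_k$ is convex with a Lipschitz gradient, and $J$ is $\nu$-strongly convex.*

**Assumption 2.** *The data are independent across iterations. The noise has zero mean and, for some constant $C_s$ and all $w,w'$,*
$$\|s_{k,i}(w^o)\|_{L^q}\le C_s,\qquad \|s_{k,i}(w)-s_{k,i}(w')\|_{L^q}\le C_s\|w-w'\|.$$

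The lower bounds use the *Gaussian benchmark*. Here $J_k(w)=\frac12\|w-w_k^o\|^2$ with arbitrary $w_k^o$, and the $s_{k,i}$ are independent $\mathcal N(0,\sigma^2I_M)$ vectors with $\sigma>0$. The benchmark satisfies both assumptions. On it, $\mathbb E\|w_i^{\rm cent}-w^o\|^q$ converges to a limit of exact order $\mu^{q/2}$.

**Communication:** At iteration $i$, the agents observe their data and draw fresh private randomness and a fresh public variable $U_i$, all independent of the data and of the past. They then broadcast discrete packets, collected in $\pi_i$. The network rate, in bits per iteration, is
$$R=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nh_i,\qquad h_i=H(\pi_i\mid\pi_{<i},U_{\le i}).\tag{3}$$
No lossless code for the packets uses fewer bits on average, even if it exploits their timing or their correlation.

**Filtered error feedback:** Let $D$ be the unit delay, and let $F(D)=1+\sum_{j\ge1}F_jD^j$ be a real filter with summable coefficients. For any filter, $\|\cdot\|_t$ denotes the $\ell^t$ norm of its coefficients.

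---

**Algorithm 1: Differential quantization with feedback filter $F$**

At iteration $i$, agent $k$ performs the following steps.

- *Adapt:* $u_{k,i}=-\mu\widehat{\nabla J}_{k,i}(w_{k,i-1})+c_{k,i}$.
- *Compress and broadcast:* form $\chi_{k,i}=u_{k,i}-\sum_{j\ge1}F_jz_{k,i-j}$, and send a packet that decodes to $\delta_{k,i}$. Set $z_{k,i}=\chi_{k,i}-\delta_{k,i}$ and $\phi_{k,i}=\phi_{k,i-1}+\delta_{k,i}$.
- *Combine:* form $w_{k,i}$.

The vectors $\delta_{k,i}$, $w_{k,i}$ and $c_{k,i+1}$ may be any functions of $(\pi_{\le i},U_{\le i})$, provided that $\sum_kc_{k,i}=0$ and $\sum_kw_{k,i}=\sum_k\phi_{k,i}$.

---

In operator form, $\delta=u-Fz$. Let $\mathcal G_i$ contain the data up to iteration $i$ and all the randomness drawn before iteration $i$.

**Property 1 (Unbiasedness).** *The compression errors satisfy $\mathbb E[z_{k,i}\mid\mathcal G_i]=0$ and $\mathbb E\|z_{k,i}\|^q<\infty$.*

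We always impose this property on Algorithm 1. The compressors may otherwise be adaptive and correlated across agents.

DEF-ATC, with damping $\zeta$ and mixing parameter $\gamma$, is the instance
$$F=1-D,\qquad c_{k,i}=\zeta(w_{k,i-1}-\phi_{k,i-1}),\qquad w_{k,i}=(1-\gamma)\phi_{k,i}+\gamma\sum_\ell a_{k\ell}\phi_{\ell,i}.$$
To see this, multiply the messages and compression errors of [1] by $\zeta$.

We say that $F$ has *type* $(a,b)$ if $F=P/Q$ with $\deg P\le a$ and $\deg Q\le b$. Such a filter can be implemented with $\max\{a,b\}$ error buffers. Its *order* and *exponent* are
$$m=\min\{2a,2b+1\},\qquad \alpha_{m,q}=\frac{qS_m}{qS_m+2q-2},\qquad S_m=\sum_{j=0}^{m-1}(q-1)^{-\lfloor j/2\rfloor}.\tag{4}$$
In particular,
$$\alpha_{0,q}=0,\qquad\alpha_{1,q}=\frac q{3q-2},\qquad \alpha_{m,2}=\frac m{m+1},\qquad \alpha_{\infty,q}:=\lim_{m\to\infty}\alpha_{m,q}=\frac q{2q-2}.$$

## III. Bit-Rate Performance

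Bars denote network averages. The positive constants $c$ and $C$ may change from line to line and never depend on $\mu$.

We use three standard inequalities, valid for $q\ge2$ in a fixed finite dimension. Martingale differences $d_j$ satisfy the Burkholder–Rosenthal inequalities [13]:
$$c\sum_j\mathbb E\|d_j\|^q\le\mathbb E\Big\|\sum_jd_j\Big\|^q\le C\,\mathbb E\Big(\sum_j\mathbb E[\|d_j\|^2\mid\text{past}]\Big)^{q/2}+C\sum_j\mathbb E\|d_j\|^q.\tag{5}$$
If $\mathbb E[Z\mid X]=0$, then uniform smoothness [14] and uniform convexity [15] give, respectively,
$$\|X+Z\|_{L^q}^2\le\|X\|_{L^q}^2+C\|Z\|_{L^q}^2,\tag{6}$$
$$\mathbb E\|X+Z\|^q\ge\mathbb E\|X\|^q+c\,\mathbb E\|Z\|^q.\tag{7}$$

### A. Necessary rate

**Theorem 1 (Necessary rate).** *Consider the Gaussian benchmark and fix $\bar\varepsilon>0$. Suppose that $\mathcal E_q\le(1+\varepsilon)\mathcal E_q^{\rm cent}$ with $0<\varepsilon\le\bar\varepsilon$. Then, for $\mu\le\mu_0$,*
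$$R\ge c\min\big\{1,\ (\mu\,\varepsilon^{-2/q})^{\alpha}\big\}\tag{8}$$
*in each of the following cases.*

*(a) The scheme is Algorithm 1 with a filter of type $(a,b)$, and $\alpha=\alpha_{m,q}$.*

*(b) The scheme is any causal scheme in which $\bar w_i$ is a function of $(\pi_{\le i},U_{\le i})$ and $\mathbb E[\bar w_i\mid s_{\le i}]=w_i^{\rm cent}$ for all $i$, and $\alpha=\alpha_{\infty,q}$.*

*The constants $c,\mu_0$ depend only on $K,M,\sigma,q,\bar\varepsilon$ and, in case (a), on $a,b$. The filter coefficients, compressors and all other parameters may depend on $\mu$.*

We begin with a reduction common to both cases. Put $e_i=\bar w_i-w_i^{\rm cent}$. Averaging Algorithm 1 over the agents gives
$$\bar w_i-w^o=(1-\mu)(\bar w_{i-1}-w^o)+\mu\bar s_i-(F\bar z)_i,\tag{9}$$
and therefore
$$e=-N\bar z,\qquad N(D)=\frac{F(D)}{1-(1-\mu)D}.\tag{10}$$
Data arriving after iteration $j$ are independent of $(\mathcal G_j,\bar z_j)$, so $\mathbb E[e_i\mid s_{\le i}]=0$. Thus case (b) includes Algorithm 1 with every filter.

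In both cases, Jensen's inequality and (7) yield
$$\limsup_i\|e_i\|_{L^q}\le C\sqrt{\eta\mu},\qquad\eta:=\varepsilon^{2/q}.\tag{11}$$
For the rest of this subsection, all vectors are replaced by their first coordinates.

The next lemma quantifies the cost of rare corrections. Its use of Hölder's inequality is in the spirit of Barankin's moment bounds for unbiased estimators [16].

**Lemma 1.** *Consider two executions of a scheme, each with the original law, that share $(\pi_{<i},U_{\le i})$. Let $E$ be the event that they produce the same $\pi_i$. Let $X,Z$ be real random variables with $\mathbb E[Z\mid X]=0$ and $X+Z=0$ on $E$. Then, for $t\ge2$,*
$$\mathbb P(E^c)\le2h_i,\qquad\mathbb E\big[|X|1_E\big]\le2h_i^{1-1/t}\|Z\|_{L^t}.$$

*Proof.* A distribution with largest atom $p_*$ has entropy at least $-\log_2p_*\ge1-p_*$. Each execution therefore differs from the conditionally most likely value of $\pi_i$ with probability at most $h_i$. This proves the first bound. Since $\mathbb E[Z\operatorname{sgn}X]=0$,
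$$\mathbb E\big[|X|1_E\big]=-\mathbb E[Z\operatorname{sgn}(X)1_E]=\mathbb E[Z\operatorname{sgn}(X)1_{E^c}].$$
Hölder's inequality gives the second bound. □

*Proof of Theorem 1(b).* Repeat iteration $i$ with the same past and the same $U_i$, but with independent data $s_i'$. Set $X=\mu(\bar s_i-\bar s_i')$ and $Z=e_i-e_i'$. Then $\mathbb E[Z\mid X]=0$, and $X+Z=\bar w_i-\bar w_i'$ vanishes on $E$. Since $X$ is Gaussian, whenever $h_i\le1/8$,
$$\mathbb E\big[|X|1_E\big]\ge\mathbb E|X|-\sqrt{2h_i}\,\|X\|_{L^2}\ge c\mu.$$
If $R\ge1/8$, there is nothing to prove. Otherwise, let $i\to\infty$ along a subsequence on which $\lim h_i\le R$. Lemma 1 and (11) give $c\mu\le R^{1-1/q}\sqrt{\eta\mu}$, which is (8). □

For case (a), we measure a polynomial $P=\sum_jp_j(1-D)^j$ at the scale $\omega\in(0,1]$ by
$$|P|_\omega=\max_j|p_j|\omega^j,\qquad\text{and set}\qquad\Lambda(\omega)=\frac{|P|_\omega}{|Q|_\omega}.$$
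Let $d=\max\{a,b\}$. All norms on the polynomials of degree at most $d$ are equivalent. Hence, uniformly in $\omega$,
$$c|P|_\omega\le\max_{\omega/4\le x\le\omega/2}|P(1-x)|\le C|P|_\omega,\tag{12}$$
and likewise for $Q$.

The argument below uses $R$ only as a finite upper bound on the rate. We may therefore replace it by $\max\{R,\mu\}$. This is harmless because $\alpha_{m,q}<1$, so the right side of (8) exceeds $\mu$ when $\mu$ is small.

**Lemma 2.** *For $t\in\{2,q\}$, let $Y_t^t=\limsup_n\frac1n\sum_{i\le n}\mathbb E|\bar z_i|^t$. Then*
$$Y_t\Lambda(\omega)\le C\sqrt{\eta\mu}\;\omega^{1/t}\qquad\text{for }\mu\le\omega\le1,\tag{13}$$
$$Y_t\Lambda(\omega)\ge c\,\mu R^{1/t-1}\,\omega^{1/2}\qquad\text{for }8(d+1)R\le\omega\le1.\tag{14}$$

*Proof.* *Step 1: the accuracy constraint (13).* By (10) and the left side of (5), applied with exponent $t$,
$$\sum_j|N_j|^t\,\mathbb E|\bar z_{i-j}|^t\le C\,\mathbb E|e_i|^t.$$
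Keep finitely many terms, average over $i$, and then let the number of terms grow. With (11), this gives $Y_t\|N\|_t\le C\sqrt{\eta\mu}$.

For $x\in[\omega/4,\omega/2]$, Hölder's inequality gives $|N(1-x)|\le\|N\|_t\,x^{1/t-1}$. Evaluating $P=Q\,(1-(1-\mu)D)\,N$ at $D=1-x$, we obtain
$$|P(1-x)|\le C|Q|_\omega(\mu+x)\|N\|_t\,x^{1/t-1}.$$
By (12) and $\mu\le\omega$, it follows that $\Lambda(\omega)\le C\|N\|_t\,\omega^{1/t}$. This proves (13).

*Step 2: the compressor input is predictable.* Draw a second history $\mathcal G_i'$ that is conditionally independent of $\mathcal G_i$, and identically distributed, given $(\pi_{<i},U_{<i})$. Complete iteration $i$ from both histories using the same $U_i$. Apply Lemma 1 to $X_i=\bar\chi_i-\bar\chi_i'$ and $Z=\bar z_i'-\bar z_i$, whose sum is $\bar\delta_i-\bar\delta_i'$. For every $\tau>0$, we get
$$\mathbb E\min\{|X_i|/\tau,1\}\le2h_i+4h_i^{1-1/t}\|\bar z_i\|_{L^t}/\tau.\tag{15}$$
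This bound depends only on the law of $X_i$. We may thus realize every $\bar\chi_i'$ as a function of $(\pi_{<i},U_{<i},V)$, where $V$ is auxiliary randomness independent of the scheme and the data.

Call a variable *known* if it is a function of the packets, $U$ and $V$. Then $\bar z_i-X_i=\bar\chi_i'-\bar\delta_i$ is known. By (9), so is $\mu\bar s_i-(F\bar z)_i$. Consequently, the sequence
$$\mu Q\bar s-PX\tag{16}$$
is known, and its $i$-th term uses only $\pi_{\le i}$.

*Step 3: a test sequence at one scale.* Let $\ell=\lfloor1/\omega\rfloor$ and $L=(d+1)\ell$, so that $LR\le1/8$. Define
$$g(D)=\ell^{-d}(1+D+\dots+D^{\ell-1})^{d+1}.$$
Both $gP$ and $gQ$ have degree less than $L$. We claim that
$$\|gP\|_\infty\le C|P|_\omega,\qquad\|gQ\|_2\ge c\sqrt\ell\,|Q|_\omega.\tag{17}$$
For the first bound, note that for $j\le d$,
$$(1-D)^jg=\ell^{-d}(1-D^\ell)^j(1+\dots+D^{\ell-1})^{d+1-j}$$
has coefficients of magnitude at most $2^j\ell^{-j}\le(4\omega)^j$. For the second, $g(1-x)\ge c\ell$ when $0\le x\le\omega/2$, while $|(gQ)(1-x)|\le\sqrt L\,\|gQ\|_2$. Now apply (12).

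The variables $\xi_j=\mu(gQ\bar s)_{jL}$, $j\ge1$, involve disjoint blocks of data. They are independent centered Gaussians with standard deviation $\varsigma=\mu\sigma K^{-1/2}\|gQ\|_2$. By (16), there are known estimates $\hat\xi_j$ satisfying
$$|\xi_j-\hat\xi_j|\le\|gP\|_\infty\sum_{i=(j-1)L+1}^{jL}|X_i|.$$
Let $\theta_j=\mathbb P(|\xi_j-\hat\xi_j|\le\varsigma/10)$ and $\tau=\varsigma/(10\|gP\|_\infty)$. If the last sum is at least $\tau$, then $\sum_i\min\{|X_i|/\tau,1\}\ge1$ over the same block. Hence (15) and Hölder's inequality give
$$\limsup_n\frac1n\sum_{j\le n}(1-\theta_j)\le2LR+4LR^{1-1/t}Y_t/\tau.\tag{18}$$

*Step 4: counting information.* An estimate independent of $\xi_j$ falls within $\varsigma/10$ of it with probability less than $1/8$. Data processing for the indicator of this event gives $I(\xi_j;\hat\xi_j)\ge3\theta_j-1$. The $\xi_j$ are mutually independent and independent of $(U,V)$, so
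$$\sum_{j\le n}I(\xi_j;\hat\xi_j)\le H(\pi_{\le nL}\mid U)=\sum_{i\le nL}h_i.$$
The limiting average of the $\theta_j$ is therefore at most $(1+LR)/3\le3/8$. Comparison with (18) yields $R^{1-1/t}Y_t\ge3\tau/(32L)$. By (17), $\tau/L\ge c\mu\sqrt\omega/\Lambda(\omega)$, which proves (14). □

*Proof of Theorem 1(a).* As functions of $x=\ln\omega$, both $\ln|P|_\omega$ and $\ln|Q|_\omega$ are convex and piecewise linear. Their slopes are integers in $[0,a]$ and $[0,b]$, respectively. Divide $[\ln\mu,0]$ into maximal *rising* intervals, on which $\ln\Lambda$ has slopes at least $1$, and maximal *nonrising* intervals, on which its slopes are at most $0$.

The slope of $\ln|P|_\omega$ is positive on the first rising interval and strictly larger on each later one. There are thus at most $a$ rising intervals. Each passage from rising to nonrising strictly increases the slope of $\ln|Q|_\omega$, so there are at most $b$ such passages. From the first rising interval onward, there are consequently at most $m=\min\{2a,2b+1\}$ intervals.

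Choose a large constant $C_0\ge8(d+1)$. We may assume that $C_0R<1$, since otherwise (8) holds. Taking $t=2$ in Lemma 2 gives
$$Y_2\Lambda(\mu)\le C\mu\sqrt\eta,\qquad Y_2\Lambda(C_0R)\ge c\mu\sqrt{C_0}.$$
For $C_0$ large enough in terms of $\bar\varepsilon$, we have $\Lambda(C_0R)>\Lambda(\mu)$. A rising interval therefore begins before $x_0=\ln(C_0R)$. This is impossible for $m=0$, which settles that case.

For $m\ge1$, we can cover $[x_0,0]$ by $m$ consecutive intervals, possibly degenerate, that are alternately rising and nonrising, beginning with a rising one. On $[x_0,0]$, Lemma 2 with $t=q$ confines $\ln(Y_q\Lambda)$ between an upper line of slope $1/q$ and a lower line of slope $1/2$. Their vertical distance is
$$W(x)=W_0-\big(\tfrac12-\tfrac1q\big)(x-x_0),\qquad 0\le W_0\le\tfrac12\ln(\eta R/\mu)+C.$$
On a rising interval $[x,x']$, we have $x'-x\le W(x)+(x'-x)/q$. On a nonrising one, $(x'-x)/2\le W(x)$. These two cases give, respectively,
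$$x'\le x+\tfrac q{q-1}W(x),\qquad x'\le x+2W(x).$$
Both right sides increase with $x$. The farthest endpoint is therefore reached by taking equality at each step.

With equality, the first two intervals each have length $qW_0/(q-1)$, and together they divide $W$ by $q-1$. The same pattern then repeats. It follows that
$$\ln\frac1{C_0R}\le\frac{qS_m}{q-1}\Big(\frac12\ln\frac{\eta R}\mu+C\Big).$$
Since $2(q-1)/(qS_m)=1/\alpha_{m,q}-1$, this rearranges to $R\ge c(\mu/\eta)^{\alpha_{m,q}}$. □

### B. Achievable rate

**Theorem 2 (Achievable rate).** *Let (1) and Assumptions 1 and 2 hold. Let $m\ge1$ be an integer, or let $m=\infty$ and $q>2$. Put $\alpha=\alpha_{m,q}$. There are constants $c,C$, independent of $\mu$ and $p$, with the following property. Whenever $C\mu^\alpha\le p\le c$, some instance of Algorithm 1, using only communication between neighbors, sends at most $Cp$ expected bits per iteration in steady state and satisfies*
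$$\limsup_i\|w_{k,i}-w_i^{\rm cent}\|_{L^q}\le C\sqrt\mu\,\big(\mu^\alpha/p\big)^{1/(2\alpha)}\quad\text{for all }k.\tag{19}$$
*For finite $m$, its filter has type $(\lceil m/2\rceil,\lfloor m/2\rfloor)$. For $m=1$, it is DEF-ATC with $\zeta=1$ and a predictive compressor.*

We first construct the filters.

**Lemma 3.** *For $0<\kappa\le1/2$, there are summable filters $T,G$ with leading coefficient $1$, and a number $\Gamma>0$, such that $TG=(1-(1-\kappa)D)^{-1}$ and*
$$\|G\|_2\le C\Gamma,\qquad\|G\|_1\le\Gamma\kappa^{-1/2},\qquad\|T\|_2\,\kappa^{-1/2}+\|T\|_q\,\kappa^{1/q-1}\le\frac C\Gamma\,\kappa^{-1/(2\alpha)}.\tag{20}$$
*For finite $m$, the filter $(1-D)T$ has type $(\lceil m/2\rceil,\lfloor m/2\rfloor)$. For $m=1$, we have $T=1$.*

*Proof.* Let $m$ be finite. For $0\le j<m$, define
$$\ln r_j=\frac{(q-1)^{-\lfloor j/2\rfloor}}{S_m}\ln\frac1\kappa,\qquad\omega_0=\kappa,\qquad\omega_{j+1}=r_j\omega_j,$$
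so that $\omega_m=1$. Set
$$E_j=\frac{1-(1-\omega_{j+1})D}{1-(1-\omega_j)D}=1+(r_j-1)\frac{\omega_jD}{1-(1-\omega_j)D}.$$
Take $G=\prod_{j\text{ even}}E_j$ and $T=\prod_{j\text{ odd}}E_j$. The product $TG$ telescopes as required, and counting the factors gives the stated type.

The last fraction in $E_j$ has $\ell^1$ norm $1$ and $\ell^t$ norm at most $\omega_j^{1-1/t}$. For $0\le j\le m$, let
$$A_j=\omega_j^{1/2}\prod_{j\le l<m,\ l\text{ even}}r_l,\qquad B_j=\omega_j^{1-1/q}\prod_{j\le l<m,\ l\text{ odd}}r_l.$$
Expand the products defining $G$ and $T$. In each term, apply Young's inequality with the $\ell^t$ norm on the factor of smallest index and the $\ell^1$ norm on the others. Using $\omega_j\ge\kappa$ for the last bound, we obtain
$$\|G\|_2\le C\max_jA_j,\qquad\|T\|_q\le C\max_jB_j,\qquad\|T\|_2\le C\kappa^{1/q-1/2}\max_jB_j.$$

Passing from $j$ to $j+1$ multiplies $(A_j,B_j)$ by $(r_j^{-1/2},r_j^{1-1/q})$ if $j$ is even, and by $(r_j^{1/2},r_j^{-1/q})$ if $j$ is odd. Since $r_{2l+1}=r_{2l}$ and $r_{2l+2}^{\,q-1}=r_{2l+1}$, the maxima are $A_0$ and $B_1$. Moreover,
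$$A_0B_1=\kappa^{1/2-1/q}\,r_0^{1-1/q},\qquad\|G\|_1=G(1)=A_0\kappa^{-1/2}.$$
Because $1/(2\alpha)=1/2+(1-1/q)/S_m$, the choice $\Gamma=A_0$ gives (20).

For $m=\infty$, fix $\theta\in(1/q,1/2)$ and take
$$G=(1-(1-\kappa)D)^{-\theta},\qquad T=(1-(1-\kappa)D)^{\theta-1},\qquad\Gamma=1.$$
Their $j$-th coefficients are positive and at most $C(j+1)^{\theta-1}(1-\kappa)^j$ and $C(j+1)^{-\theta}(1-\kappa)^j$, respectively. Hence $\|G\|_2$ and $\|T\|_q$ are bounded, $\|G\|_1=\kappa^{-\theta}$, and $\|T\|_2\le C\kappa^{\theta-1/2}$. These estimates imply (20), since $1/(2\alpha)=1-1/q$. □

*Proof of Theorem 2.* *Step 1: the scheme.* Set $\kappa=c_0p$, where the small constant $c_0$ is chosen in Step 3. Take $F=(1-D)T$ and $\Delta=\mu\Gamma$. Let $\mathcal R_\Delta$ round each coordinate randomly and without bias to one of the two adjacent multiples of $\Delta$. Let $U_i$ be a public Bernoulli$(p)$ variable. The compressor is
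$$d_{k,i}=-\sum_{j\ge1}G_j\delta_{k,i-j},\qquad v_{k,i}=\chi_{k,i}-d_{k,i},\qquad\delta_{k,i}=d_{k,i}+\frac{U_i}p\mathcal R_\Delta(v_{k,i}).\tag{21}$$
It is unbiased, and the prediction $d_{k,i}$ is available to the neighbors. Nothing is sent when $U_i=0$. Otherwise, agent $k$ sends the $M$ integers $\mathcal R_\Delta(v_{k,i})/\Delta$ using a prefix code, at a cost of at most $C(1+\|v_{k,i}\|/\Delta)$ bits.

Stack the agents' vectors, let $\mathcal L=(I-A)\otimes I_M$, and use
$$c_i=-\kappa(\mathcal L\phi_{i-1}+\lambda_{i-1}),\qquad\lambda_i=\lambda_{i-1}+\beta\kappa\mathcal L\phi_{i-1},\qquad w_i=(I-\kappa\mathcal L)\phi_i.\tag{22}$$
If $\alpha\le1/2$, take $\beta=0$. For $m=1$, this gives DEF-ATC with $\gamma=\kappa$. If $\alpha>1/2$, take a small constant $\beta>0$, which gives the integral bias correction familiar from [17].

Write $\langle y\rangle=\limsup_i\|y_i\|_{L^q}$ for a sequence $y$, and define
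$$\Omega=\langle w-\mathbb 1\otimes w^o\rangle,\qquad\Upsilon=\langle v\rangle+\Delta,\qquad\vartheta=\sqrt\mu\,\kappa^{-1/(2\alpha)}.$$
The hypothesis on $p$ makes $\vartheta$ as small as we wish. Also, $\mu/\kappa\le\vartheta^2$.

The estimates below also hold with $\limsup_i$ replaced by $\max_{i\le n}$, up to additive constants that may depend on $\mu$ but not on $n$. These maxima are finite. Carrying out the argument first in that form shows that the sequences are bounded in $L^q$, which justifies the version with $\limsup$.

*Step 2: network dynamics.* Let $x_i=\sum_{j\le i}u_j$ and $n=Tz$, so that $\phi=x-n$. Define
$$g^o=\operatorname{col}\{\nabla J_k(w^o)\},\qquad f_i=g^o-\operatorname{col}\{\widehat{\nabla J}_{k,i}(w_{k,i-1})\}.$$
The sequence $f$ is the sum of a martingale difference of size $C(1+\Omega)$ and a term of size $C\Omega$. Thus (6) gives, for any summable scalar or matrix filter $\Phi$,
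$$\langle\Phi f\rangle\le C\|\Phi\|_2(1+\Omega)+C\|\Phi\|_1\Omega.\tag{23}$$

Let $\mathcal P$ project onto the stacked vectors with zero network average. This subspace contains $g^o$ and $\lambda_i$. The state $\Xi_i=\operatorname{col}\{\mathcal Px_i,\lambda_i\}$ obeys
$$\Xi_i=(I-\kappa\mathcal B)\Xi_{i-1}+\mu\begin{bmatrix}\mathcal Pf_i-g^o\\0\end{bmatrix}+\kappa\begin{bmatrix}\mathcal Ln_{i-1}\\-\beta\mathcal Ln_{i-1}\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}\mathcal L&I\\-\beta\mathcal L&0\end{bmatrix}.\tag{24}$$
When $\beta=0$, we delete the second block.

By (1), every eigenvalue $l$ of $\mathcal L$ on the range of $\mathcal P$ has positive real part. For $\beta>0$, the associated eigenvalues of $\mathcal B$ solve $t^2-lt+\beta l=0$. They equal $l+O(\beta)$ and $\beta+O(\beta^2)$, so they have positive real parts when $\beta$ is small. In both cases, a quadratic Lyapunov function gives $\|(I-\kappa\mathcal B)^j\|\le Ce^{-c\kappa j}$ for small $\kappa$.

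The constant input $-\mu g^o$ only shifts the equilibrium of (24). The resulting shift of $\mathcal Px$ is zero if $\beta>0$. If $\beta=0$, it is at most $C\mu/\kappa\le C\vartheta\sqrt\mu$, because then $\alpha\le1/2$. The filter $\Phi=\sum_j(I-\kappa\mathcal B)^jD^j$ has $\|\Phi\|_1\le C/\kappa$ and $\|\Phi\|_2\le C/\sqrt\kappa$. Therefore (23) and (24) imply
$$\langle\mathcal Px\rangle\le C\vartheta(\sqrt\mu+\Omega)+C\langle n\rangle.\tag{25}$$
Furthermore, $(1-D)\Phi=I-\kappa\mathcal BD\Phi$ has bounded $\ell^1$ norm, and $\bar u_i=\mu\bar f_i$. Taking increments in (24) thus shows that
$$u=\mu\Psi_1f+\kappa\Psi_2n+\text{a deterministic transient},\qquad\|\Psi_1\|_1+\|\Psi_2\|_1\le C,\tag{26}$$
where the transient tends to zero.

*Step 3: the compression loop.* By (21), for $t\in\{2,q\}$,
$$\mathbb E[\|z_i\|^t\mid\mathcal G_i]\le Cp^{1-t}(\|v_i\|+\Delta)^t.$$
The right side of (5) and Minkowski's inequality give, for any summable scalar filter $\Phi$,
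$$\langle\Phi z\rangle\le C\big(\|\Phi\|_2\,p^{-1/2}+\|\Phi\|_q\,p^{1/q-1}\big)\Upsilon.\tag{27}$$
For the filter $TG$, we have $\|TG\|_t\le\kappa^{-1/t}$. Hence $\kappa\langle TGz\rangle\le C\sqrt{c_0}\,\Upsilon$.

Equation (21) also gives $v=G\delta+z$. Substituting $\delta=u-(1-D)Tz$, we find
$$v=Gu+\kappa D\,TGz.$$
Scalar filters commute with $\Psi_1$ and $\Psi_2$, and $Gn=TGz$. Combining (20), (23) and (26) therefore yields
$$\Upsilon\le C\mu\Gamma(1+\kappa^{-1/2}\Omega)+C\sqrt{c_0}\,\Upsilon,$$
with $C$ independent of $c_0$. Fix $c_0$ so that the last term is at most $\Upsilon/2$. Applying (27) to $T$ and using (20), we obtain
$$\Upsilon\le C\Delta(1+\kappa^{-1/2}\Omega),\qquad\langle n\rangle\le C\vartheta\sqrt\mu\,(1+\kappa^{-1/2}\Omega)\le C\vartheta(\sqrt\mu+\Omega).\tag{28}$$

*Step 4: comparison with the centralized iterate.* Let $y_i=w_i-\mathbb 1\otimes\bar x_i=(I-\kappa\mathcal L)(\mathcal Px_i-n_i)$. By (25) and (28),
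$$\langle y\rangle\le C\vartheta(\sqrt\mu+\Omega).$$
The average $\bar x_i$ follows recursion (2), except that its gradients are evaluated at $w_{k,i-1}$. For small $\mu$, the map $w\mapsto w-\mu\nabla J(w)$ contracts by the factor $1-\mu\nu$. Put $\rho_i=\|\bar x_i-w_i^{\rm cent}\|_{L^q}$. Assumptions 1 and 2, together with (6), give
$$\rho_i^2\le\big((1-\mu\nu)\rho_{i-1}+C\mu\|y_{i-1}\|_{L^q}\big)^2+C\mu^2\big(\rho_{i-1}+\|y_{i-1}\|_{L^q}\big)^2.$$
For small $\mu$, this is at most $(1-\mu\nu/2)\rho_{i-1}^2+C\mu\|y_{i-1}\|_{L^q}^2$. Hence $\limsup_i\rho_i\le C\langle y\rangle$. The same contraction argument gives $\langle w^{\rm cent}-w^o\rangle\le C\sqrt\mu$. Thus
$$\langle w-\mathbb 1\otimes w^{\rm cent}\rangle\le C\vartheta(\sqrt\mu+\Omega),\qquad\Omega\le C\sqrt\mu+C\vartheta(\sqrt\mu+\Omega).$$
For small $\vartheta$, it follows that $\Omega\le C\sqrt\mu$, and (19) is proved.

Finally, (28) now gives $\langle v\rangle\le C\Delta$. Since $U_i$ is independent of $v_i$, the expected number of bits per iteration is at most $Cp$ in steady state. □

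**Corollary 1 (Matching threshold).** *Let $R(\mu)$ be a rate budget. On the Gaussian benchmark, Algorithm 1 with filters of a fixed type $(a,b)$, $a\ge1$, can match centralized learning at order $q$ within this budget if and only if*
$$R(\mu)/\mu^{\alpha_{m,q}}\to\infty\qquad\text{as }\mu\to0.$$
*The same statement holds for DEF-ATC with exponent $q/(3q-2)$. For $q>2$, it holds for the schemes of Theorem 1(b) with exponent $q/(2q-2)$. In each case, the stated construction also achieves matching for every problem satisfying Assumptions 1 and 2.*

*Proof.* For necessity, apply Theorem 1 with arbitrarily small fixed $\varepsilon$. For sufficiency, apply Theorem 2 with $p$ equal to a small constant times $\min\{R(\mu),1\}$. The right side of (19) is then $o(\sqrt\mu)$, while $\mathcal E_q^{\rm cent}=O(\mu^{q/2})$. □

## IV. Illustration of the Results

The table lists the exponent $\alpha$ in the threshold $\mu^\alpha$. A larger exponent means fewer bits, and exponent $0$ means that the rate cannot vanish.

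| Feedback rule | Type | $q=2$ | $q=4$ |
|---|---|---|---|
| None | $(0,0)$ | $0$ | $0$ |
| DEF-ATC | $(1,0)$ | $1/2$ | $2/5$ |
| Best finite impulse response of fixed length | $(a,0)$, $a\ge1$ | $1/2$ | $2/5$ |
| Best filter with one buffer | $(1,1)$ | $2/3$ | $4/7$ |
| Best filter with two buffers | $(2,2)$ | $4/5$ | $16/25$ |
| Best scheme of Theorem 1(b) | any | $1$ (as a limit) | $2/3$ |

Storing a fixed number of past errors does not improve on DEF-ATC, but adding one pole does. The optimal one-buffer filter from Lemma 3 is
$$F(D)=\frac{1-D}{1-(1-\sqrt\kappa)D}.$$
It feeds back an exponential moving average of the past errors in place of the last error. These buffer counts refer to the feedback filter only. The replicas, the predictor in (21) and the correction in (22) need additional storage.

The bounds also explain the nonvanishing rate observed in [1]. The uniform quantizer used there has error variance $O(\mu^2)$. On the benchmark, this gives $Y_2=O(\mu)$, and (14) at $\omega=1$ keeps $R$ bounded away from zero. A coarser unbiased compressor can lower the rate, but only to the limits above. In particular, taking $\varepsilon$ constant in Theorem 1 shows that DEF-ATC needs $R\ge c\mu^{2/5}$ merely to keep its fourth error moment of order $\mu^2$.

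All constants are for a fixed network, dimension and filter type. For $q=2$ and unrestricted memory, our results identify the exponent $1$ but not the subpolynomial factors. We have not shown that the thresholds are attainable with memoryless compressors or without shared randomness.
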